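# Exact Denial-of-Service Tolerance of Threshold Quantizers with Staggered Sampling, Attained without Encoder Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much Denial-of-Service (DoS) a linear plant can withstand when each output is quantized by comparison with thresholds, as in zooming encoders. The plant is noise-free with a bounded initial state, the sampling period is nonresonant, and the attack budget is counted from time zero. We first bound the decay rate of every such scheme, however its thresholds are adapted and with or without acknowledgments (ACKs). The bound is an explicit function of a chain of invariant subspaces, and it can be strictly more restrictive than the data-rate limit. We then show that it is exact when the input channel is ideal and the outputs are sampled in turn, which is automatic for a single output. A multirate deadbeat controller approaches it with fixed memoryless quantizers, so there is no encoder state to synchronize. With one bit per sample, these quantizers report only the signs of the outputs. For a batch reactor model, two sign sensors sampled in turn tolerate the loss of about 63% of all transmissions.

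**Keywords:** Denial-of-Service attacks, quantization, deadbeat control, fundamental limits, convex geometry.

## I. Introduction

A feedback loop closed over a network must cope with short packets, and it may also face an adversary who jams them. Without attacks, the smallest stabilizing data rate is known for one sensor [1] and for several [2], provided that the encoders may store and process analog measurements. A common model of jamming restricts only its duration and frequency [3]. Bit-rate conditions under this model are derived in [4] for encoders that measure the full state, and worst-case erasures with unrestricted encoders are treated in [5].

Output-feedback designs usually rely on a simpler device, the zooming quantizer [6], which compares the current output with thresholds known to the decoder. Wakaiki, Cetinkaya and Ishii [7] gave sufficient conditions for such a scheme to survive DoS, using ACKs to keep both ends synchronized. Liu, Sun, Wang, Bullo and Chen [8] dispensed with the ACKs by running a deadbeat controller faster than the sensor. Their encoder needs no predictor, but it still stores a quantization range and watches the control input to learn of attacks. This structure was later extended to self-triggered sampling [9]. Threshold selection for attack-free estimation is studied in [10]. The DoS conditions in [7]–[9] are only sufficient, and to our knowledge the true tolerance of this class of quantizers has not been determined.

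The structure in [8] suggests a question. *Can fast deadbeat actuation remove the rest of the encoder, and how much resilience is then lost relative to the best ACK-based threshold quantizer?* We show, under the assumptions of Section II and with outputs sampled in turn, that it can and that nothing is lost.

To illustrate, take an unstable single-output plant sampled with period $\Delta$ and $N$ levels. Let $h_1\ge\dots\ge h_n$ be $\Delta$ times the real parts of its eigenvalues, and let a fraction $1/\nu_d$ of the periods be jammed. Threshold quantizers achieve exponential convergence if and only if

$$\ln N>\sum_{i=1}^n\Big(h_i+\frac{h_1}{\nu_d-1}\Big)_+ .$$

For an unrestricted encoder with ACKs, the same inequality with $h_i$ in place of $h_1$ suffices. Thresholds therefore make every mode, stable ones included, pay the DoS surcharge of the fastest mode.

The contributions are the following.

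- **c1)** A bound on the decay rate is proved for all threshold schemes, with simultaneous or staggered sampling (Theorem 1). It does not follow from counting bits, since it concerns the shape of the uncertainty set.
- **c2)** With staggered sampling and an ideal input channel, static quantizers come arbitrarily close to this bound, without ACKs or knowledge of the attack parameters (Theorem 2).
- **c3)** In that setting, a necessary and sufficient DoS condition follows for any number of outputs. It does not involve the attack frequency (Corollary 1).

Several tools are borrowed. Probing a fixed quantizer through the input goes back to Delchamps [11], and memoryless quantizers that reuse labels appear in [12]. Comparing volume growth on a subspace with the rates of the sensors that see it is the idea of [2]. Our chain of subspaces follows the Harder–Narasimhan construction [13]. Volumes of inflated convex sets at several scales, and the cone estimate in Lemma 1, come from contextual search [14].

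*Notation:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm, and $\mathbb B$ the closed unit ball. We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. The restriction of $A$ to $V$ is $A|V$. Eigenvalues are counted with multiplicity.

## II. Preliminaries and Problem Formulation

### A. Problem formulation

Consider the plant

$$\dot x=Ax+Bu,\qquad y_j=C_jx,\quad j=1,\dots,p, \tag{1}$$

where $x\in\mathbb R^n$ and the $C_j\neq0$ are the rows of $C$. In period $q=0,1,\dots$, output $j$ is sampled at time $q\Delta+\tau_j$, where $0\le\tau_1\le\dots\le\tau_p<\Delta$. One of $N_j\ge2$ symbols is then sent to the controller without delay. Put $r_j:=\ln N_j$ and $R:=\sum_jr_j$.

Sampling is *simultaneous* if all $\tau_j=0$, and *staggered* if $\tau_j=(j-1)\Delta/p$. The two coincide for $p=1$. As in [8, Sec. IV], the input channel is ideal.

**Assumption 1 (Plant).** System (1) is controllable and observable, and $|x_0|\le E_0$ for a known $E_0>0$.

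**Assumption 2 (Nonresonance).** Distinct eigenvalues $\lambda,\lambda'$ of $A$ satisfy $(\lambda-\lambda')\Delta\notin2\pi\mathrm i\,\mathbb Q$.

*Remark 1.* Assumption 2 excludes countably many periods, and it always holds when $A$ and $\Delta$ are rational. It makes $A$ a polynomial in $F:=e^{A\Delta}$, so $A$ and $F$ have the same invariant subspaces. It also makes every period $\Delta/b$, $b\in\mathbb N$, non-pathological.

### B. Denial-of-Service attack

In an attacked period all $p$ symbols are lost, and the controller notices the loss. Let $\Phi_d(q)$ and $\Phi_f(q)$ count the attacked periods and the off/on switches in $[0,q\Delta)$. We use the model of [7], [8].

**Assumption 3 (DoS duration and frequency).** For given reals $\kappa_d,\kappa_f\ge0$, $\nu_d>1$ and $\nu_f\ge2$, the admissible attacks are those satisfying

$$\Phi_d(q)\le\kappa_d+q/\nu_d,\qquad \Phi_f(q)\le\kappa_f+q/\nu_f\qquad\text{for all }q .$$

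We write $\beta:=1/\nu_d$.

In a *threshold scheme*, the symbol for a sample of $y_j$ names the interval that contains it, among those defined by thresholds $\theta_1\le\dots\le\theta_{N_j-1}$. Ties may be broken in any way. The thresholds and the input are arbitrary causal functions of time, the attack pattern and the previously received symbols. The synchronized hypercube quantizers of [7], [8] are of this type, for every choice of centers, ranges and gains.

A scheme *attains the exponent* $\gamma$ if, for some $\Omega$,

$$|x(t)|\le\Omega E_0e^{\gamma t/\Delta}\qquad\text{for all }t\ge0, \tag{2}$$

for all $|x_0|\le E_0$ and all admissible attacks. Following [7], we speak of *exponential convergence* when $\gamma<0$.

### C. Layers of the plant

For an $A$-invariant subspace $V$, let

$$J(V):=\{j:C_jV\ne0\},\qquad f(V):=\sum_{j\in J(V)}r_j-\Delta\operatorname{tr}(A|V).$$

The function $f$ takes finitely many values. Start from $V_0=\{0\}$. While $V_{k-1}\neq\mathbb R^n$, set

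$$\sigma_k:=\min_{V\supsetneq V_{k-1}}\frac{f(V)-f(V_{k-1})}{\dim V-\dim V_{k-1}}, \tag{3}$$

where $V$ ranges over invariant subspaces, and let $V_k$ be a minimizer of largest dimension. The process ends with $V_m=\mathbb R^n$. We have $\sigma_1<\dots<\sigma_m$, because $\sigma_{k+1}\le\sigma_k$ would make $V_{k+1}$ a larger minimizer at step $k$.

Let $e^{\alpha_k}$ be the spectral radius of $F|V_k$, and define

$$\Gamma:=\max_{1\le k\le m}\big\{\beta\alpha_k-(1-\beta)\sigma_k\big\}. \tag{4}$$

Call $X_k:=V_k\cap V_{k-1}^\perp$ the $k$th *layer*, and write $z_k$ for the component of $z$ in it. The map $F$ is block upper triangular, with diagonal blocks $F_k$. The sets $J_k:=J(V_k)\setminus J(V_{k-1})$ partition the outputs.

With $g_j:=C_je^{A\tau_j}$, sample $(q,j)$ equals $g_jF^qx_0$ plus a term known to the controller. For $j\in J_k$, the functional $g_j$ vanishes on $V_{k-1}$ but not on $X_k$. Applying (3) to $V_{k-1}\oplus W$ gives, for every $F_k$-invariant $W\subseteq X_k$,

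$$\ln\det(F_k|W)+\sigma_k\dim W\le\sum_{j\in J_k:\ g_jW\ne0}r_j, \tag{5}$$

with equality for $W=X_k$.

The layers interact weakly when their scales are well separated. Suppose that positive numbers $E_1,\dots,E_m$ satisfy $E_{l+1}\le\zeta E_l$ with $\zeta\le1/2$, and that $|z_l|\le E_l$ for all $l>k$. Then, for $0\le q\le T$ and $j\in J_k$,

$$|(F^qz)_k-F_k^qz_k|\le c_T\zeta E_k,\qquad |g_jF^qz-g_jF_k^qz_k|\le c_T\zeta E_k, \tag{6}$$

where $c_T$ depends only on $T$ and the sampled plant. Indeed, both differences are linear in $z_{k+1},\dots,z_m$ alone.

## III. A Limit for All Threshold Quantizers

**Theorem 1.** *Let Assumptions 1–3 hold, with arbitrary sampling offsets $\tau_j$. Then no threshold scheme attains an exponent $\gamma<\Gamma$.*

We will show that after $q$ quiet periods, the states consistent with the received symbols can still fill a ball in $V_k$ of radius about $e^{-\sigma_kq}$. One long attack then stretches this ball at rate $\alpha_k$.

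### A. Geometric estimates

Fix a layer and write $X,H,J,\sigma,\alpha$ for $X_k,F_k,J_k,\sigma_k,\alpha_k$. Let $d=\dim X$. Below, $K\subset X$ is nonempty, compact and convex, and it is called a *body* if it has interior points. Let $\ell(K)$ and $\varrho(K)$ be the logarithms of its diameter and its inradius. Define

$$\phi_K(v):=\ln\frac{\operatorname{vol}(e^{-v}K+\mathbb B)}{\operatorname{vol}\mathbb B},\qquad \mathcal P(K):=\int_0^\infty\phi_K(v)\,dv,$$

and, for a body,

$$\psi_K(v):=\ln\frac{\operatorname{vol}(K+e^v\mathbb B)}{\operatorname{vol}K},\qquad \mathcal T(K):=\int_{-\infty}^0\psi_K(v)\,dv .$$

Both integrands are nonnegative. For some $c\ge0$ depending only on $d$,

$$\ell(K)-v-c\le\phi_K(v)\le d\ln(1+e^{\ell(K)-v}), \tag{7}$$

$$v-\varrho(K)-c\le\psi_K(v)\le d\ln(1+e^{v-\varrho(K)}). \tag{8}$$

For (7), note that $K$ contains a segment of length $e^{\ell(K)}$ and lies in a ball of that radius. The upper bound in (8) holds because $e^{\varrho(K)}\mathbb B$ fits in a translate of $K$. For the lower bound, John's ellipsoid theorem gives a direction in which $K$ has width at most $2de^{\varrho(K)}$. Hence $K+e^v\mathbb B$ contains at least $e^{v-\varrho(K)}/d$ nonoverlapping translates of $K$.

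Thus $\mathcal P$ is bounded on a family of sets exactly when $\ell$ is bounded above, and $\mathcal T$ is bounded exactly when $\varrho$ is bounded below. Rescaling $K$ shifts the integrands, so (7) and (8) also give, for $b>0$,

$$\begin{aligned}\mathcal P(e^{-b}K)&\le\mathcal P(K)-b\,\ell(K)_++b(b+c),\\ \mathcal T(e^{b}K)&\le\mathcal T(K)-b\,\varrho(K)_-+b(b+c).\end{aligned} \tag{9}$$

The first lemma describes the effect of one measurement.

**Lemma 1.** *Let $g$ be a linear functional of norm one, and let $e^w$ be the length of the interval $g(K)$. For thresholds $-\infty=\theta_0\le\theta_1\le\dots\le\theta_N=\infty$, let $K^i:=K\cap g^{-1}[\theta_{i-1},\theta_i]$.*

*(a) There are thresholds for which every nonempty $K^i$ satisfies $\mathcal P(K^i)\le\mathcal P(K)-w_+\ln N+2dN$.*

*(b) If $K$ is a body, then for any thresholds some $K^i$ is a body with $\mathcal T(K^i)\le\mathcal T(K)+w_-\ln N+2dN$.*

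*Proof.* Let $\mu_i(v):=\operatorname{vol}(K^i+e^v\mathbb B)/\operatorname{vol}(K+e^v\mathbb B)\le1$. Let $\pi_i(v)$ be the fraction of the volume of $K+e^v\mathbb B$ on which $\theta_{i-1}\le g\le\theta_i$.

Let $S$ be the largest $(d-1)$-volume of a section of $K+e^v\mathbb B$ by a level set of $g$. The two cones joining that section to points where $g$ is extreme show that $\operatorname{vol}(K+e^v\mathbb B)\ge Se^w/d$. The set $K^i+e^v\mathbb B$ extends at most $e^v$ beyond each side of its slab. Therefore

$$\mu_i(v)\le\pi_i(v)+2de^{v-w}. \tag{10}$$

(a) If $w\le0$, any thresholds will do, since $\mathcal P$ is monotone under inclusion. Otherwise, average the uniform distributions on $K+e^v\mathbb B$ over $v\in[0,w]$, and take the $N$-quantiles of $g$ under this mixture. Then $w^{-1}\int_0^w\pi_i\,dv=1/N$ for each $i$. Jensen's inequality and (10) give

$$\mathcal P(K^i)-\mathcal P(K)\le\int_0^w\ln\mu_i\,dv\le w\ln\Big(\frac1N+\frac{2d}{w}\Big)\le-w\ln N+2dN .$$

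(b) Put $\bar\pi_i:=\operatorname{vol}K^i/\operatorname{vol}K$, and sum over the indices with $\bar\pi_i>0$. Jensen's inequality and (10) give

$$\sum_i\bar\pi_i\big(\psi_{K^i}(v)-\psi_K(v)\big)=\sum_i\bar\pi_i\ln\frac{\mu_i(v)}{\bar\pi_i}\le\ln\sum_i\mu_i(v)\le\min\{\ln N,\,2dNe^{v-w}\}.$$

The integral of the right side over $v<0$ is at most $w_-\ln N+2dN$. Some index does at least as well as the weighted average. ∎

For $j\in J$, define the seminorm $|z|_j:=\max_{0\le q<d}|g_jH^qz|$. Its kernel $U_j$ is $H$-invariant. Let $\ell_j(K)$ be the logarithm of the diameter of $K$ in this seminorm. Since $g_j\ne0$ on $X$, there is a constant $c'$ with

$$\varrho(K)-c'\le\ell_j(K)\le\ell(K)+c'. \tag{11}$$

Let $w_{q,j}(K)$ be the logarithm of the width of $K$ along the normalized functional $g_jH^q$.

We use the following theorem of Schmidt [15]. Suppose that a nonzero complex linear recurrence has order at most $n$, and that no ratio of two distinct characteristic roots is a root of unity. Then it has at most $Z$ zeros, where $Z$ depends only on $n$.

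**Lemma 2.** *For each $L>Z$ there is $c_L$ such that, for all $K$ and $j\in J$, the inequality $w_{q,j}(K)\ge\ell_j(K)-c_L$ holds for all but at most $Z$ indices $q\in\{0,\dots,L-1\}$.*

*Proof.* For $z\notin U_j$, Assumption 2 makes Schmidt's theorem applicable to $q\mapsto g_jH^qz$. Hence the $(Z+1)$th smallest of the numbers $|g_jH^qz|/\|g_jH^q\|$, $0\le q<L$, is positive. It is continuous on the compact unit sphere of $X/U_j$, so it is at least $e^{-c_L}|z|_j$ for some $c_L$. Apply this to a difference of two points of $K$ that realizes $\ell_j(K)$. ∎

The next lemma bounds the growth of $K$ at a given scale by the rates of the outputs that see $K$ at that scale.

**Lemma 3.** *Let $\varepsilon>0$. For every sufficiently large $L$ there is $c_L$ with the following property. If $s,a\ge0$ are integers with $s+a=L$, and $G:=e^{\sigma s-\alpha a}H^L$, then for all $K$ and $v$,*

$$\phi_{GK}(v)-\phi_K(v)\le s\sum_{j\in J:\ \ell_j(K)>v-c_L}r_j+\varepsilon L. \tag{12}$$

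*Proof.* Replacing $K$ by $e^{-v}K$, we may take $v=0$. Let $I:=\{j\in J:\ell_j(K)\le-c_L\}$ and $W:=\bigcap_{j\in I}U_j$, with $W=X$ if $I$ is empty. The function $\max_{j\in I}|\cdot|_j$ is a norm on $X/W$, and only finitely many $I$ and $G$ occur. So, for $c_L$ large, every point of $K-K$ lies within $1/\|G\|$ of $W$.

Choose a maximal $1$-separated set $z^1,\dots,z^M$ in $K$. Comparing volumes gives $M\le2^de^{\phi_K(0)}$. Every $z\in K$ is within distance one of some $z^i$. Projecting $z-z^i$ orthogonally onto $W$ shows that

$$GK+\mathbb B\subseteq\bigcup_i\big(Gz^i+G(\mathbb B\cap W)+2\mathbb B\big).$$

Each set in the union has volume at most $6^d\prod_i\max\{1,\varsigma_i\}$, where the $\varsigma_i$ are the singular values of $G|W$. This product is the largest norm of an exterior power of $G|W$, the zeroth included.

Apply Gelfand's formula to the finitely many exterior powers of the finitely many maps $H|W$. Uniformly in $s$ and $K$, this gives

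$$\phi_{GK}(0)-\phi_K(0)\le\sum_\lambda\big(L\ln|\lambda|+\sigma s-\alpha a\big)_++o(L)\le s\sum_\lambda(\ln|\lambda|+\sigma)_++o(L).$$

Here $\lambda$ runs over the eigenvalues of $H|W$, and we used $\ln|\lambda|\le\alpha$. Finally, apply (5) to the spectral subspace of $H|W$ for the eigenvalues with $\ln|\lambda|+\sigma>0$. The outputs in $I$ vanish on it, so the last sum is at most $\sum_{j\in J\setminus I}r_j$. ∎

### B. Construction of the worst case

From now on, fix $\varepsilon>0$. Choose $L>Z$ so large that $ZR\le\varepsilon L$ and Lemma 3 holds in every layer. A *round* consists of $L$ periods. The symbol $O(1)$ denotes a bound that may depend on $L$ and $\varepsilon$, but not on the sets, the thresholds or the attack.

Consider the following *layer game*. For $q=0,\dots,T-1$ and each $j\in J$ in turn, a questioner names $N_j-1$ thresholds. Unless period $q$ is attacked, a responder then asserts that $g_jH^qz$ lies in one of the resulting closed intervals. Let $K_T$ be the set of $z\in\mathbb B\subset X$ that satisfy all the assertions.

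**Lemma 4.** *Suppose that no period is attacked. For every sufficiently large multiple $T$ of $L$, the responder can ensure that $H^TK_T$ contains a ball of radius $2e^{-(\sigma+4\varepsilon)T}$.*

*Proof.* In a round that starts from a body $K$, the responder selects pieces by Lemma 1(b) and ends with a body $K'$. Write $\ell_j$ and $\varrho$ for $\ell_j(K')$ and $\varrho(K')$.

Every intermediate set contains $K'$, so its widths are at least those of $K'$. Use Lemma 2, and use $w_{q,j}(K')\ge\varrho$ at the exceptional indices. Since $ZR\le\varepsilon L$,

$$\mathcal T(K')\le\mathcal T(K)+L\sum_{j\in J}r_j(\ell_j)_-+\varepsilon L\varrho_-+O(1). \tag{13}$$

Let $G=e^{\sigma L}H^L$. The equality case of (5) gives $\ln\det G=L\sum_{j\in J}r_j$. Hence (12) yields

$$\psi_{GK'}(v)-\psi_{K'}(v)=\phi_{GK'}(v)-\phi_{K'}(v)-\ln\det G\le-L\sum_{j\in J:\ \ell_j\le v-c_L}r_j+\varepsilon L .$$

Integrate this over $[-\varrho_-,0]$. By (11), the term of output $j$ is present on an interval of length at least $(\ell_j)_--O(1)$. The integral of $\psi_{GK'}$ over $v<-\varrho_-$ is $O(1)$ by (8), because $\varrho(GK')=\varrho+O(1)$. Therefore

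$$\mathcal T(GK')\le\mathcal T(K')-L\sum_{j\in J}r_j(\ell_j)_-+\varepsilon L\varrho_-+O(1). \tag{14}$$

Set $K^+:=e^{3\varepsilon L}GK'$. Combining (13), (14) and (9) gives

$$\mathcal T(K^+)\le\mathcal T(K)-\varepsilon L\,\varrho(K^+)_-+O(1).$$

So either $\mathcal T(K^+)\le\mathcal T(K)$, or $\varrho(K^+)_-=O(1)$ and hence $\mathcal T(K^+)=O(1)$.

The set $K^+$ is a multiple of $H^LK'$, so the next round can be played from $K^+$ with rescaled thresholds. Starting from $\mathbb B$, the potential $\mathcal T$ stays bounded over all rounds. Thus the inradius of $e^{(\sigma+3\varepsilon)T}H^TK_T$ has a positive lower bound independent of $T$ and of the thresholds. The claim follows for large $T$. ∎

*Proof of Theorem 1.* Take $T$ such that Lemma 4 holds in all layers. Put $\omega_k:=e^{-(\sigma_k+4\varepsilon)T}$ and $E_{k,i}:=\zeta^k\omega_k^iE_0$, where $\zeta\le1/2$ is chosen below. Since the $\sigma_k$ increase, $E_{k+1,i}\le\zeta E_{k,i}$.

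Fix a threshold scheme and suppose for now that there is no attack. We construct a symbol sequence with the following property. If $\Sigma_i$ is the set of admissible initial states that produce its first $iT$ periods, then for some point $z^i$,

$$F^{iT}\Sigma_i\supseteq z^i+\{z:|z_k|\le E_{k,i}\text{ for all }k\}. \tag{15}$$

This holds for $i=0$ with $z^0=0$.

Assume (15), abbreviate $E_k=E_{k,i}$, and write $F^{iT}x_0=z^i+z$. Past symbols determine the input and the thresholds. Hence, for $j\in J_k$, sample $(iT+q,j)$ compares $g_jF^qz/E_k$ with known numbers. Pass these numbers to the responder of layer $k$, and take its answer as the next symbol. After $T$ periods, the final set $K^{(k)}\subseteq\mathbb B$ of that game satisfies $F_k^TK^{(k)}\supseteq o_k+2\omega_k\mathbb B$ for some $o_k\in X_k$.

Take any $z$ with $|(F^Tz)_k-E_ko_k|\le\omega_kE_k$ for all $k$. We show, by descending induction on $k$, that $|z_k|\le E_k$ and that $z$ agrees with the answers in layer $k$.

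Suppose that $|z_l|\le E_l$ for $l>k$. If $c_T\zeta\le\omega_k/2$, then (6) gives $|F_k^Tz_k/E_k-o_k|\le3\omega_k/2$. So $K^{(k)}$ contains the ball of radius $\omega_k/(2\|F_k^T\|)$ about $z_k/E_k$. In particular, $|z_k|\le E_k$. Moreover, each $g_jF_k^qz_k/E_k$ lies in its asserted interval with a margin of at least

$$\|g_jF_k^q\|\,\omega_k/(2\|F_k^T\|)>0 .$$

Choose $\zeta$ so that $c_T\zeta$ is also smaller than all these margins, which do not depend on $i$. By (6), $g_jF^qz/E_k$ is then interior to the asserted interval. This completes the induction on $k$.

It follows, one sample at a time, that the closed loop produces the chosen symbols. This proves (15) for $i+1$, with $z^{i+1}=F^Tz^i+\sum_kE_ko_k$.

Now leave the first $q=iT$ periods quiet and jam the next $a=\lfloor q/(\nu_d-1)\rfloor$. This single burst satisfies Assumption 3 once $q\ge\nu_f$. All initial states in $\Sigma_i$ receive the same input until time $(q+a)\Delta$. By (15), $F^q\Sigma_i$ contains a translate of the ball of radius $E_{k,i}$ in $V_k$. Hence one of these initial states has

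$$|x((q+a)\Delta)|\ge E_{k,i}\,\|F^a|V_k\|\ge\zeta^kE_0\,e^{\alpha_ka-(\sigma_k+4\varepsilon)q}.$$

Comparing with (2) and letting $i\to\infty$ gives $\gamma\ge\beta\alpha_k-(1-\beta)(\sigma_k+4\varepsilon)$. Since $k$ and $\varepsilon$ are arbitrary, $\gamma\ge\Gamma$. ∎

*Remark 2.* The proof only needs the applied input to be determined by the received symbols and the attack. Theorem 1 therefore also covers a quantized and jammed input channel, as in [8, Sec. III]. The proof does use arbitrarily long bursts, so it does not apply to budgets imposed on every time window, as in [3].

## IV. Attaining the Limit without Synchronization

In this section sampling is staggered. The controller plays the questioner in every layer, and it poses its questions by moving the plant relative to fixed quantizers.

### A. Threshold tables

**Lemma 5.** *For every sufficiently large multiple $T$ of $L$, the questioner has a causal strategy with the following property. Whenever $a$ periods are attacked, $s=T-a$ periods are not, and $K_T\neq\emptyset$,*

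$$\operatorname{diam}(H^TK_T)\le\tfrac14\,e^{\alpha a-\sigma s+4\varepsilon T}.$$

*Proof.* In a round that starts from $K$, choose thresholds by Lemma 1(a). This requires no knowledge of future attacks. If the set becomes empty, use arbitrary thresholds from then on.

Suppose that the round has $s'$ quiet and $a'$ attacked periods and ends with $K'\neq\emptyset$. Write $\ell_j$ and $\ell$ for $\ell_j(K')$ and $\ell(K')$. Every intermediate set contains $K'$. By Lemma 2, (11) and $ZR\le\varepsilon L$,

$$\begin{aligned}\mathcal P(K')&\le\mathcal P(K)-(s'-Z)\sum_{j\in J}r_j(\ell_j)_++O(1)\\&\le\mathcal P(K)-s'\sum_{j\in J}r_j(\ell_j)_++\varepsilon L\ell_++O(1).\end{aligned}$$

Let $G=e^{\sigma s'-\alpha a'}H^L$. Integrate (12) over $[0,\ell_+]$, and bound the integral of $\phi_{GK'}$ over $v>\ell_+$ by (7). This gives

$$\mathcal P(GK')\le\mathcal P(K')+s'\sum_{j\in J}r_j(\ell_j)_++\varepsilon L\ell_++O(1).$$

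For $K^+:=e^{-3\varepsilon L}GK'$, these estimates and (9) yield

$$\mathcal P(K^+)\le\mathcal P(K)-\varepsilon L\,\ell(K^+)_++O(1).$$

So either $\mathcal P(K^+)\le\mathcal P(K)$ or $\mathcal P(K^+)=O(1)$. Iterating from $\mathbb B$ as in Lemma 4, we find that $e^{\sigma s-\alpha a-3\varepsilon T}H^TK_T$ has bounded diameter. The claim follows for large $T$. ∎

Fix a $T$ that works in all layers. Each strategy is a finite table indexed by past attacks and answers.

For a complete history in layer $k$, let $\omega_k$ now denote the largest integer power of two not exceeding $e^{\alpha_ka-\sigma_ks+4\varepsilon T}$. If $K_T\neq\emptyset$, store a point $o_k\in F_k^TK_T$. Lemma 5 gives $F_k^TK_T\subseteq o_k+\frac12\omega_k\mathbb B$.

Let $K_T^\xi$ be the set of $z\in\mathbb B$ that satisfy all the assertions up to an error $\xi$. These compact sets decrease to $K_T$ as $\xi\downarrow0$, and there are finitely many histories. Hence there is $\xi>0$ such that $K_T^\xi$ is empty whenever $K_T$ is, and otherwise

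$$F_k^TK_T^\xi\subseteq o_k+\tfrac34\omega_k\mathbb B. \tag{16}$$

Choose a power of two $\zeta\le1/2$ with $c_T\zeta\le\min\{\xi,\omega_k/4\}$ for all layers and histories.

### B. Controller architecture

The input is held constant over intervals of length $\delta=\Delta/(p\eta)$. Here $\eta$ is any integer such that the plant, discretized with period $\delta$, is controllable in $\eta$ steps. By Remark 1, $\eta=n$ always qualifies. Any state can then be reached between two consecutive samples. For $p=1$, this is the multirate arrangement of [8].

The controller runs the model

$$\dot{\hat x}=A\hat x+Bu,\qquad\hat x(0)=0 .$$

It ignores the symbols of period $0$ and groups the later periods into blocks of length $T$. Let $\tilde x$ be the value of $x-\hat x$ at the start of the current block. The controller keeps ranges $E_1,\dots,E_m$, initially $E_k=\zeta^{k-m}E'$, where $E'$ is the least power of two that is at least $\|F\|E_0$.

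In period $q$ of the block, for $j\in J_k$, the controller asks where $g_jF^q\tilde x/E_k$ lies relative to the thresholds in table $k$. To do so, it uses the preceding $\eta$ inputs to steer $\hat x$ to $\bar y\,C_j^\top/|C_j|^2$ at the sampling instant. The sampled output is then

$$y_j=\bar y+g_jF^q\tilde x, \tag{17}$$

where the offset $\bar y$ is specified in the next subsection.

Just after the last sampling instant of the block, the controller adds $e^{-A\Delta/p}\sum_kE_ko_k$ to $\hat x$. It also updates the ranges, for $k=m,\dots,1$, by

$$E_k^+:=\max\{\omega_kE_k,\ E_{k+1}^+/\zeta\},\qquad E_{m+1}^+:=0. \tag{18}$$

All ranges are powers of two and satisfy $E_{k+1}\le\zeta E_k$.

### C. Quantizer

If $N_j=2$, the quantizer $Q_j$ reports whether $y_j\ge0$. To test the threshold $\theta$, the controller takes $\bar y=-E_k\theta$.

If $N_j>2$, let $\Theta_1,\dots,\Theta_P$ be the threshold tuples for output $j$ that occur in its table. By (6), there is a constant $M$ such that $|g_jF^q\tilde x|<ME_k$ for $0\le q<T$, whenever $|\tilde x_l|\le E_l$ for all $l$. Put $b_i:=(2P+2i-1)M$. The windows $[b_i-M,b_i+M)$, $i=1,\dots,P$, tile $[2PM,4PM)$.

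On window $i$, let $Q_j(y)$ be the index of an interval of $\Theta_i$ that contains $y-b_i$. Extend this to all $y>0$ by $Q_j(2y)=Q_j(y)$, and set $Q_j(y)=1$ for $y\le0$. To test $\Theta_i$, the controller takes $\bar y=E_kb_i$. Since $E_k$ is a power of two, (17) shows that $Q_j(y_j)$ answers the question.

In both cases $Q_j$ is a fixed function of the current sample. For $N_j>2$ its cells are unions of intervals, and it emulates a threshold quantizer with $N_j$ levels.

### D. Stability analysis

**Theorem 2.** *Let Assumptions 1–3 hold, with staggered sampling and an ideal input channel. For every $\varepsilon>0$, the controller above attains the exponent $\Gamma+4\varepsilon$ with the static quantizers $Q_j$. The design does not depend on $\kappa_d,\kappa_f,\nu_d,\nu_f$. The same exponent is also attained by a threshold scheme.*

We first check that the ranges bound the error, and then that they decay.

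**Lemma 6.** *At the start of every block, $|\tilde x_k|\le E_k$ for all $k$.*

*Proof.* In the first block $\tilde x=Fx_0$, so the claim holds. Suppose it holds in some block. Then every received symbol answers its question correctly, and (6) shows that $\tilde x_k/E_k\in K_T^\xi$. The next error is $\tilde x^+=F^T\tilde x-\sum_kE_ko_k$. By (6) and (16),

$$|\tilde x_k^+|\le\tfrac34\omega_kE_k+c_T\zeta E_k\le\omega_kE_k\le E_k^+ . \qquad∎$$

**Lemma 7.** *Let $E_{k,i}$ be the ranges after $i$ blocks. There is $\Omega_1$ such that $E_{k,i}\le\Omega_1E_0e^{(\Gamma+4\varepsilon)iT}$ for all $k$, all $i$ and all admissible attacks.*

*Proof.* Put $\chi_k:=\alpha_k+\sigma_k$. These numbers increase with $k$. They are nonnegative, because $\sigma_1\dim V_1=f(V_1)\ge-\alpha_1\dim V_1$.

Let $D_i$ be $\kappa_d+1+\beta iT$ minus the number of attacked periods in the first $i$ blocks. Assumption 3 gives $D_i\ge0$. Define

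$$\bar E_{k,i}:=\zeta^{k-m}E'\exp\big(\chi_mD_0+(\Gamma+4\varepsilon)iT-\chi_kD_i\big).$$

Then $\bar E_{k,0}\ge E_{k,0}$, and $D_i\ge0$ implies $\bar E_{k,i}\ge\bar E_{k+1,i}/\zeta$.

Suppose that the next block has $a$ attacked and $s$ quiet periods. Since $\Gamma\ge\beta\chi_k-\sigma_k$,

$$\ln\frac{\bar E_{k,i+1}}{\bar E_{k,i}}=(\Gamma+4\varepsilon)T-\chi_k(\beta T-a)\ge\alpha_ka-\sigma_ks+4\varepsilon T\ge\ln\omega_k .$$

Induction on $i$, with descending induction on $k$ in (18), now gives $E_{k,i}\le\bar E_{k,i}$. The claim follows from $\chi_kD_i\ge0$. ∎

*Proof of Theorem 2.* Consider the block with ranges $E_{k,i}$. By Lemma 6, the error $x-\hat x$ is bounded on this block by a constant times $E_{1,i}+E_{1,i+1}$. Since the tables are finite, the same is true of the steering targets and of the jump in $\hat x$. The steering inputs are fixed linear functions of the starting point and the target. So $u$ and $\hat x$ obey the same kind of bound. On period $0$, all signals are bounded by a constant times $E_0$. Lemma 7 now gives (2) with $\gamma=\Gamma+4\varepsilon$.

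To obtain a threshold scheme, take $\bar y=0$ and use $E_k$ times the tabulated thresholds. The argument is unchanged. ∎

**Corollary 1.** *Under the hypotheses of Theorem 2, some threshold scheme achieves exponential convergence if and only if*

$$\frac{\alpha_k+\sigma_k}{\nu_d}<\sigma_k\qquad\text{for }k=1,\dots,m. \tag{19}$$

*In that case static quantizers with the same numbers of levels achieve it too.*

*Suppose also that each pair $(C_j,A)$ is observable and that $h_1>0$, where $h_1\ge\dots\ge h_n$ are the numbers $\Delta\operatorname{Re}\lambda_i(A)$. Then (19) is equivalent to*

$$R>\sum_{i=1}^n\Big(h_i+\frac{h_1}{\nu_d-1}\Big)_+ . \tag{20}$$

*Proof.* Condition (19) says that $\Gamma<0$, so the first part follows from Theorems 1 and 2.

In the second part, every output sees every nonzero invariant subspace. Thus $\sigma_1$ is the largest $\sigma$ such that $\Delta\operatorname{tr}(A|V)+\sigma\dim V\le R$ for all invariant $V$. The maximum of the left side over $V$ is $\sum_i(h_i+\sigma)_+$, and therefore $\sum_i(h_i+\sigma_1)_+=R$.

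The subspace $V_1$ attains this maximum, so it contains the fastest modes. Hence $\alpha_k=h_1$ for all $k$. Then (19) reduces to $\sigma_1>h_1/(\nu_d-1)$, which is (20). ∎

*Remark 3 (Gap to the data-rate limit).* Let $p=1$ and $h_1>0$. An encoder with analog memory and ACKs needs only

$$R>\sum_{i=1}^n\Big(h_i+\frac{h_i}{\nu_d-1}\Big)_+, \tag{21}$$

in line with [4]. Indeed, it learns $x_0$ during $n$ periods of zero input. It then interleaves the base-$N_1$ digits of the real Jordan coordinates of $x_0$, giving coordinate $i$ a share above $(h_i)_+/((1-\beta)R)$. Each digit is repeated until acknowledged. The estimation error decays exponentially, and so does the state under a stabilizing gain.

The right side of (20) exceeds that of (21) exactly when some $h_i$ lies in the interval $(-h_1/(\nu_d-1),\,h_1)$. With a single unstable mode, their ratio tends to $n$ as $\nu_d\downarrow1$.

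*Remark 4 (Scope).* Staggering cannot be dropped from Corollary 1. Two identical binary outputs sampled simultaneously define at most three intervals, so Theorem 1 applies to them with $R=\ln3$ instead of $\ln4$. Also, (2) bounds the state in terms of $E_0$ and does not assert Lyapunov stability. We give no useful bound on $T$, on the size of the tables, or on $\Omega$.

## V. Numerical Example

Take the batch reactor with the matrices printed in [8, Sec. V] and $\Delta=0.2$. Its eigenvalues are approximately $1.996$, $-1.759$ and $-5.952\pm1.574\mathrm i$. Hence

$$(h_1,\dots,h_4)\approx(0.399,\,-0.352,\,-1.190,\,-1.190).$$

The plant is observable from each of its two outputs, and Assumption 2 holds by Remark 1. With $N$ levels per output, $R=2\ln N$, and the critical value of $1/\nu_d$ is $\sigma_1/(\sigma_1+h_1)$.

| $N$ | $\sigma_1$ | Critical $1/\nu_d$ from (20) | Value $1-h_1/R$ from (21) |
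|---|---|---|---|
| 2 | 0.67 | 0.63 | 0.71 |
| 4 | 1.28 | 0.76 | 0.86 |
| 100 | 2.89 | 0.88 | 0.96 |

The third column is exact for threshold schemes with staggered sampling, and it is an upper bound with simultaneous sampling. For comparison, the sufficient condition reported in [8] allows $1/\nu_d<0.198$ with $N=100$, $\nu_f=11$ and simultaneous sampling, using a much simpler controller.

A second example shows why the layers are needed. Let $\Delta=1$, $A=\operatorname{diag}(0.1,2)$ and $B=I$. Let $y_1=x_1+x_2$ with $N_1=2$, and $y_2=x_2$ with $N_2=16$. Then $V_1$ is the first coordinate axis, and

$$(\alpha_1,\sigma_1)\approx(0.1,\,0.593),\qquad(\alpha_2,\sigma_2)\approx(2,\,0.773).$$

The first layer limits the attack-free decay rate, while the second sets the DoS tolerance at $0.279$. Pairing the overall decay rate $\sigma_1$ with the overall growth rate $\alpha_2$, as an analysis with a single quantization range does, would give only $0.229$.

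## VI. Conclusions

For noise-free linear plants with nonresonant sampling and a DoS budget counted from time zero, no threshold quantizer attains an exponent below (4). With staggered sampling and an ideal input channel, multirate deadbeat actuation approaches this exponent using fixed memoryless quantizers. In that setting, ACKs and synchronized zooming add no resilience, whereas analog memory at the encoder can. The exact limit remains open for simultaneously sampled outputs, for static sensors when the input channel is also jammed, and for memoryless quantizers with arbitrary cells.
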